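# Total Variation between Phylogenies is Subadditive over Pairs of Taxa for Many Reversible Models, but Not for All

Claude

*Autonomous unpublished manuscript*

*Abstract.*—We prove that, under the Jukes–Cantor model and every other equal-input model, the total variation distance between the site pattern distributions of two phylogenies is at most 49 times the sum of the corresponding distances over pairs of taxa. The number $n$ of taxa, the two topologies and the edge lengths are arbitrary. The same holds, with a model-dependent constant, for any fixed general time-reversible model whose base frequencies are all at least 0.15. These results limit how much is lost in the pairwise argument by which Truszkowski and Goldman (2016) proved maximum likelihood consistent on gapped alignments. We also construct reversible models for which no constant suffices. On $q$ equally frequent letters the necessary factor grows at most as $n^{O(\log q)}$, and for infinitely many $q$ it can grow as $n^{\Omega(\log q)}$. We deduce upper and lower bounds on the overlap between sequences needed to estimate the pattern distribution from a correct gapped alignment under a known model. [Ancestral reconstruction, maximum likelihood, missing data, phylogeny, total variation distance.]

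In an alignment with many gaps, there may be no column in which all taxa are observed. Truszkowski and Goldman (2016) showed that maximum likelihood is nevertheless consistent under the Jukes–Cantor model. Their main requirement is that every *pair* of taxa shares a growing number of columns. The key step, their Lemma 2, shows that a wrong tree loses at least as much log-likelihood as the Kullback–Leibler (KL) divergence of any single pair. They remark that this bound is loose, and suggest that their approach extends to richer substitution models.

It is natural to ask how loose a pairwise argument can be. Exact pairwise distances determine a tree, but approximate ones need not determine its topology, its short edges or its long paths. Two trees might therefore agree closely on every pair of sequences and still predict very different complete columns. A column carries information through exponentially many subsets of taxa, so there is no obvious limit to the discrepancy.

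Here, we determine the worst possible discrepancy for every reversible model in terms of a quantity from ancestral state reconstruction. For equal-input models, and for reversible models with no frequency below 0.15, we show that the pairs together account for the whole discrepancy up to a constant factor. On larger alphabets, we show that they can miss it by an arbitrarily large power of the number of taxa.

## Preliminaries

### Trees, Patterns, and Substitutions

A *model* is an irreducible, time-reversible rate matrix $Q$ on $q\ge2$ letters, with equilibrium distribution $\pi$. We write $p=\min_i\pi_i$, so that $q\le 1/p$. The same $Q$ applies to all sites and edges, and to both trees in any comparison. We choose the unit of length so that the smallest nonzero eigenvalue of $-Q$ is 1, and let $\mu=\sum_{i\ne j}\pi_iQ_{ij}$ be the mean substitution rate in this unit.

In an *equal-input* model, $Q_{ij}=\pi_j$ for $i\neq j$. The letter is then redrawn from $\pi$ at rate 1, and $\mu=1-\sum_i\pi_i^2$. Examples are the Jukes–Cantor model, the F81 model and all two-state models.

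A *tree* $T$ has nonnegative edge lengths and carries the taxa $N=\{1,\dots,n\}$ at its vertices. We regard its edges as line segments. Let $P_T$ be the distribution of the pattern of letters at the taxa when the process is in equilibrium. We write $\mathrm{TV}(T,T')$ for the total variation distance between $P_T$ and $P_{T'}$, and $\mathrm{TV}_{ab}(T,T')$ for the distance between their marginals on taxa $a,b$. Let $C_n$ be the smallest constant such that

$$\mathrm{TV}(T,T')\le C_n\sum_{a<b}\mathrm{TV}_{ab}(T,T')$$

for all pairs of trees on a common set of at most $n$ taxa. We call the model *subadditive* if $C_n$ is bounded.

Put $\rho_{ab}=e^{-d_T(a,b)}$ and $\rho'_{ab}=e^{-d_{T'}(a,b)}$. Then

$$\mathrm{TV}_{ab}\ge \tfrac p2|\rho_{ab}-\rho'_{ab}|\ \text{ in general},\qquad \mathrm{TV}_{ab}=\mu|\rho_{ab}-\rho'_{ab}|\ \text{ for equal input}.\tag{1}$$

For the first statement, take $\psi$ with $Q\psi=-\psi$ and $\sum_i\pi_i\psi_i^2=1$. The product of its values at $a$ and $b$ has mean $\rho_{ab}$ and absolute value at most $1/p$. For the second, the joint distribution of the pair is $\rho_{ab}\,\mathrm{diag}(\pi)+(1-\rho_{ab})\,\pi\otimes\pi$.

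For a tree $R$ with root $o$, let $f_i$ be the pattern distribution given letter $i$ at the root. Define

$$s(R)=\max_{i,j}\mathrm{TV}(f_i,f_j),\qquad Z(R)=\sum_a e^{-d_R(o,a)},\qquad B_n=\sup\frac{s(R)}{Z(R)},$$

where the supremum is over rooted trees with between 1 and $n$ taxa. Thus $s$ measures what the taxa jointly reveal about the root, while $Z$ adds up their separate correlations with it. Our general result is the following.

**Theorem 1.** *For every model and every $n\ge2$,*
$$p^{3/2}B_{\lfloor n/2\rfloor}^2\le C_n\le \frac{98\mu}{p}B_n^2 .$$
*In particular, a model is subadditive if and only if $B_n$ is bounded.*

The closest earlier results concern the symmetric two-state model. Suppose that all pairwise correlations of two trees differ by at most $\epsilon$. Bresler and Karzand (2020) obtained $\mathrm{TV}\le n2^n\epsilon$. Kandiros et al. (2023) improved this to $2n^2\epsilon$ for equal topologies and to $O(hn^5\epsilon)$ for different topologies, where $h$ is the smaller graph diameter. They also allow negative correlations, which do not arise in continuous time. For nonnegative correlations, Theorem 2 below gives $13n^2\epsilon$ for arbitrary topologies.

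Cryan et al. (2001) had earlier learned two-state trees in total variation from pairwise estimates, and Daskalakis and Pan (2017) proved subadditivity results for fully observed Bayesian networks. Mossel (2003) used ancestral reconstruction to obtain lower bounds for phylogeny estimation. Fixing the model matters, since pairs can fail to identify the tree when the distribution of rates across sites is unknown (Steel 2009). We know of no published polynomial bound on $C_n$ for four letters, nor of a constant bound for any model.

The upper bound in Theorem 1 rests on the next lemma. We prove both in the last section before the Conclusions.

**Lemma 1.** *Any two trees on $N$ satisfy* $\mathrm{TV}(T,T')\le49\mu B_n^2\sum_{a<b}|\rho_{ab}-\rho'_{ab}|$.

### The Signal at the Root

For a vector $h$ indexed by letters, $\pi(h)$, $\|h\|$, $\mathrm{Var}(h)$ and $\mathrm{sd}(h)$ denote its mean, $L^2$ norm, variance and standard deviation under $\pi$. Products and square roots of vectors are taken coordinatewise. We will use

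$$|h_i|\le\|h\|/\sqrt p,\qquad |h_i-h_j|\le\sqrt{2/p}\;\mathrm{sd}(h),\qquad \mathrm{sd}(e^{tQ}h)\le e^{-t}\mathrm{sd}(h).\tag{2}$$

For a pattern $\sigma$ of positive probability, let $f(\sigma)$ be the vector $(f_i(\sigma))_i$. Define

$$\nu(R)=\sum_\sigma \mathrm{sd}(f(\sigma)),\qquad \chi(R)^2=\sum_\sigma\frac{\mathrm{Var}(f(\sigma))}{\pi(f(\sigma))}.$$

Since $\pi_if_i(\sigma)\le\pi(f(\sigma))$, we have $\chi^2\le q$. Together with (2) and the Cauchy–Schwarz inequality, this gives

$$\sqrt{2p}\;s\le\nu\le\chi\le p^{-1/2}.\tag{3}$$

Ignoring branches without taxa, every rooted tree is built from single taxa by two operations. *Adding a stem* of length $t$ above the root replaces $f(\sigma)$ by $e^{tQ}f(\sigma)$. This multiplies $Z$ by $e^{-t}$, and multiplies $\nu$ and $\chi$ by at most $e^{-t}$. *Merging* the roots of two trees multiplies their vectors $f(\sigma)$ and adds their values of $Z$. Our inductions follow these operations, and subscripts 1 and 2 refer to the trees being merged.

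### The Gap Pattern

As in Truszkowski and Goldman (2016), we assume that the alignment is correct, that indels are independent of substitutions, and that inserted letters are drawn independently from $\pi$. We condition on the positions of the gaps. The $m$ columns are then independent, and each follows the marginal of $P_{T^*}$ on its nongap taxa, where $T^*$ is the true tree. The *overlap* $K$ is the minimum, over pairs of taxa, of the number of columns in which both are observed.

## Subadditivity for Nucleotide Models

**Theorem 2.** *For every $n$:*

*(a) every equal-input model has $C_n\le49$;*

*(b) every reversible model with $p\ge0.15$ has $C_n\le3136\,\mu p^{-11}$.*

Part (b) places no restriction on the relative rates of different substitutions. It needs two lemmas. The first shows that the signal is weak when $Z$ is small. Its inductive scheme follows the information bounds of Evans et al. (2000).

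**Lemma 2.** *If $p\ge0.15$, then $\chi(R)^2\le 2Z(R)/p$ for every rooted tree $R$.*

*Proof.* Let
$$J(R)=\sum_\sigma\mathrm{Var}\big(\sqrt{f(\sigma)}\big)=\sum_{i,j}\pi_i\pi_j\Big(1-\sum_\sigma\sqrt{f_i(\sigma)f_j(\sigma)}\Big).$$
For a nonnegative vector $g$ and $i\ne j$, Cauchy–Schwarz gives $(g_i+g_j)^2\le(2/p)\pi(g^2)$. Hence $\mathrm{Var}(g^2)\le(2/p)\pi(g^2)\mathrm{Var}(g)$, and so $\chi^2\le2J/p$. It suffices to prove $J\le Z$.

A single taxon has $J\le1=Z$. Merging gives $J\le J_1+J_2$, because $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$. It remains to show that a stem of length $t$ multiplies $J$ by at most $e^{-t}$.

Fix $\sigma$, and put $g=\sqrt{e^{tQ}f(\sigma)}$ and $h=\sqrt g$. These vectors are positive for $t>0$, and $\pi(g^2)$ does not depend on $t$. By reversibility,

$$-\frac{d}{dt}\mathrm{Var}(g)=\frac{\pi(g)}2\sum_{i\ne j}\pi_iQ_{ij}\frac{(g_i-g_j)^2(g_i+g_j)}{g_ig_j}.$$

The fraction is at least $8(h_i-h_j)^2$, since $(h_i+h_j)^2\ge4h_ih_j$ and $g_i+g_j\ge2h_ih_j$. Our unit of length gives $\frac12\sum_{i\neq j}\pi_iQ_{ij}(h_i-h_j)^2\ge\mathrm{Var}(h)$. Therefore

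$$-\frac{d}{dt}\mathrm{Var}(g)\ge8\,\pi(h^2)\,\mathrm{Var}(h).\tag{4}$$

Write $h=\pi(h)+\mathrm{sd}(h)\xi$, where $\xi$ has mean 0 and variance 1. The numbers $w_i=\pi_i\xi_i^2$ sum to 1. Applying Cauchy–Schwarz to $\pi_i\xi_i=-\sum_{j\ne i}\pi_j\xi_j$ shows that $w_i\le1-\pi_i\le0.85$. Hence

$$\pi(\xi^4)=\sum_i\frac{w_i^2}{\pi_i}\le\frac{0.85^2+0.15^2}{0.15}<5,$$

and so $\mathrm{sd}(\xi^2)\le2$. It follows that $\mathrm{sd}(h^2)\le2\,\mathrm{sd}(h)\,(\pi(h)+\mathrm{sd}(h))$, and thus $\mathrm{Var}(g)\le8\pi(h^2)\mathrm{Var}(h)$. By (4), $\mathrm{Var}(g)$ decays at rate at least 1, as required. ■

The second lemma says that two weak signals cannot reinforce each other. A related near-additivity property is used by Janson and Mossel (2004).

**Lemma 3.** *In any model, if two rooted trees have $\chi_1,\chi_2\le p^{3/2}/2$, their merger has $\chi\le\chi_1+\chi_2$.*

*Proof.* Draw patterns independently from the two trees. Let $1+\xi$ and $1+\zeta$ be the corresponding vectors $f(\sigma)/\pi(f(\sigma))$, whose coordinates lie in $[0,1/p]$. Every coordinate of $\xi$ and $\zeta$ has expectation zero, and $\mathbb E\|\xi\|^2=\chi_1^2$ and $\mathbb E\|\zeta\|^2=\chi_2^2$.

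Put $Y=(1+\xi)(1+\zeta)$ and $G=\mathrm{Var}(Y)/\pi(Y)$, with $G=0$ if $Y=0$. Then $\chi^2=\mathbb E\,G$. Since $\pi(Y)=1+\pi(\xi\zeta)$,

$$G=\mathrm{Var}(Y)-\pi(\xi\zeta)G\le\|\xi+\zeta+\xi\zeta\|^2+\|\xi\|\|\zeta\|G.$$

By independence and (2), the first term on the right has expectation at most $\chi_1^2+\chi_2^2+\chi_1^2\chi_2^2/p$. For the second, $Y\ge0$ implies $\mathrm{sd}(Y)\le\pi(Y)/\sqrt p$, so

$$G\le\frac{\mathrm{sd}(Y)}{\sqrt p}\le\frac{\|\xi(1+\zeta)+\zeta\|}{\sqrt p}\le p^{-3/2}(\|\xi\|+\|\zeta\|).$$

Taking expectations,
$$\chi^2\le\chi_1^2+\chi_2^2+\chi_1\chi_2\left[\chi_1\chi_2/p+p^{-3/2}(\chi_1+\chi_2)\right].$$
The bracket is at most 2. ■

*Proof of Theorem 2.* (a) Run the process from two root letters, using the same redrawing events. The patterns agree unless some taxon has no event on its path to the root, which has probability at most $Z$. Thus $B_n\le1$, and Lemma 1 and (1) give the result.

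(b) Let $z_0=p^4/8$. We show by induction that $\chi\le Z/(z_0\sqrt p)$. By (3), this holds whenever $Z\ge z_0$, and in particular for a single taxon. It is preserved by adding a stem. If a merger has $Z<z_0$, then Lemma 2 gives $\chi_1,\chi_2\le p^{3/2}/2$, and Lemma 3 completes the induction. By (3), $B_n^2\le32p^{-10}$, and Theorem 1 applies. ■

By Pinsker's inequality, part (a) gives the following lower bound on the pairwise term in Truszkowski and Goldman's Lemma 2, in the limit of infinite data:

$$\max_{a,b}D_{KL}\big(P^{ab}_{T^*}\,\|\,P^{ab}_T\big)\ge\frac{\mathrm{TV}(T^*,T)^2}{301\,n^4}.$$

Three examples show how far part (a) could be strengthened.

First, the constant cannot be less than 1, and the sum cannot be replaced by an $\ell_r$ norm with $r>1$, even for Jukes–Cantor. Take $k$ cherries on long stems. Increase the distance within each cherry from 0 to $t$, and shorten its stem by $t/2$. Only $k$ pairs change, each by $\tau=\mu(1-e^{-t})$. But $\mathrm{TV}\ge1-(1-\tau)^k$, which is asymptotic to $k\tau$ as $t\to0$.

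Second, the resulting bound $\mathrm{TV}\le25n^2\max_{a,b}\mathrm{TV}_{ab}$ has the best order in $n$ that is valid uniformly over F81 models. Let three nucleotides have frequency $\eta=1/(2n^2)$. Compare a star whose edges have length $\log(n/2)$ with one whose edge lengths tend to infinity. A given rare nucleotide occurs at least twice with probability at least $\eta/2$ on the first star, since a Binomial$(n,2/n)$ variable has median 2. On the second star, the limiting probability is at most $\eta/4$. Each $\mathrm{TV}_{ab}$ is at most $24\eta/n^2$, so the limiting ratio is at least $n^2/96$.

Third, total variation cannot be replaced by KL divergence, even for three taxa under Jukes–Cantor. Put $a$ and $c$ at distance $t$, and attach $b$ by a unit edge at $a$ in one tree and at $c$ in the other. All pairwise divergences are $O(t^2)$ as $t\to0$. The full divergence is at least of order $t$, because the two conditional distributions at $b$ differ by a fixed amount whenever $a$ and $c$ disagree.

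## A Lower Bound for Larger Alphabets

We now show that Theorem 2 does not extend to all reversible models, and find the order of the worst exponent.

**Theorem 3.** *(a) Every model has $C_n\le49\mu p^{-3}n^{2\alpha}$, where $\alpha=\log_2(1+1/p)$.*

*(b) There is an absolute constant $c>0$ such that, for infinitely many $q$, some model on $q$ equally frequent letters has the following property. For every $n=2\cdot5^k$ with $k\ge1$, there are trees on $n$ taxa with*
$$\mathrm{TV}(T,T')\ge\frac1{3q}\qquad\text{and}\qquad\sum_{a<b}\mathrm{TV}_{ab}(T,T')\le\sqrt q\;n^{-c\log q}.$$

The two trees come from the following construction.

**Lemma 4.** *Let $T_L$ consist of two copies of a rooted tree $R$, with their roots joined by an edge of length $L$. Then*
$$\lim_{L\to\infty}\mathrm{TV}(T_0,T_L)\ge\frac{p\,s(R)^2}{2},\qquad\lim_{L\to\infty}\sum_{a<b}\mathrm{TV}_{ab}(T_0,T_L)\le\frac{Z(R)^2}{2\sqrt p}.$$

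*Proof.* The two copies become independent as $L\to\infty$. Choose a set $E$ of patterns and letters $i,j$ with $f_i(E)-f_j(E)=s(R)$. The probability that both copies show a pattern in $E$ is $\pi(f(E)^2)$ on $T_0$, and tends to $\pi(f(E))^2$ on $T_L$. By (2), the difference is at least $ps^2/2$.

Pairs within a copy do not depend on $L$. For a pair at distance $d$, the $\chi^2$ divergence from independence is the sum of the squared nontrivial eigenvalues of $e^{dQ}$, which is at most $e^{-2d}/p$. Its total variation distance from independence is therefore at most $e^{-d}/(2\sqrt p)$. Summing over pairs from different copies gives the second bound. ■

*Proof of Theorem 3.* (a) Splitting each vector into its mean and its centered part, and using (2), we get
$$\mathrm{sd}(fg)\le\pi(g)\,\mathrm{sd}(f)+\pi(f)\,\mathrm{sd}(g)+\mathrm{sd}(f)\,\mathrm{sd}(g)/\sqrt p$$
for nonnegative $f,g$. By (3), a merger therefore satisfies
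$$\nu\le\nu_1+\nu_2+\nu_1\nu_2/\sqrt p\le\nu_1+2^\alpha\nu_2.$$
Number the trees so that the second has at most half of the taxa. Induction then gives $\nu\le p^{-1/2}n^\alpha Z$ for rooted trees with $n$ taxa. Hence $B_n^2\le n^{2\alpha}/(2p^2)$, and Theorem 1 applies.

(b) Mossel (2001) showed that, on large alphabets, a root letter can be recovered recursively even when its correlations with the leaves are weak. We use this idea with a model in which the correlations decay arbitrarily fast per generation.

Lubotzky et al. (1988) constructed, for each prime $\ell\equiv1\pmod 4$ and infinitely many $q$, a connected $(\ell+1)$-regular graph on $q$ vertices with girth at least $\frac23\log_\ell q$ and second-largest adjacency eigenvalue at most $2\sqrt\ell$. Take $\ell=1009$, and let the model be the random walk on this graph. At jump rate 1 its spectral gap exceeds $0.9$. Let $r=\lfloor(\text{girth}-2)/4\rfloor$, so that every ball of radius $2r$ induces a tree.

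Let $R_k$ be the complete 5-ary tree of depth $k$, with a taxon at each leaf and an expected $r/2$ jumps on each edge. In our unit each edge has length at least $0.45r$, so $Z(R_k)\le(5e^{-0.45r})^k$.

We estimate letters from the leaves upward. Suppose that a vertex has estimates for its five children. Call a letter $i$ a *center* if at least four of these estimates lie at graph distance between 1 and $r$ from $i$, along shortest paths that leave $i$ by distinct edges. Any two centers share three such children. All the paths involved lie in one ball of radius $2r$, and in that tree both centers are the median of the same three vertices. So there is at most one center. We use it as the estimate, and guess arbitrarily if there is none.

Call a child *typical* if the walk to it makes at most $r$ jumps and does not end where it began. For large $q$ this fails with probability at most $0.01$, since the number of jumps is Poisson with mean $r/2$ and the return probability is at most $1/q+e^{-0.45r}$. By the symmetry of the ball, the shortest path to the letter of a typical child begins with a uniformly random edge.

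The estimate at a vertex is correct if at least four children are typical and correctly estimated, and no two typical children share a first edge. Let $\epsilon_k$ be the error probability on $R_k$, maximized over root letters. The five subtrees are independent given the root letter, so $\epsilon_0=0$ and
$$\epsilon_{k+1}\le10(\epsilon_k+0.01)^2+10/1010.$$
By induction $\epsilon_k\le0.02$, and hence $s(R_k)\ge0.96$.

For large $r$ we have $Z(R_k)^2\le10^{-rk/3}\le n^{-r/3}$, and $r$ is at least a constant multiple of $\log q$. Lemma 4, with $L$ sufficiently large, gives the required trees. ■

## Consequences for Gapped Alignments

No estimate of the tree itself can be accurate uniformly over all edge lengths. The zero-length edges of Warnow (2012) are the extreme case. The next theorem shows that pairwise overlap does give a uniform guarantee for the distribution of complete columns, even if no complete column is observed.

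**Theorem 4.** *Suppose that $Q$ is known and the alignment is as described in the Preliminaries.*

*(a) There is a constant $c_Q$ such that, for every $T^*$, every gap pattern with $K\geq1$ and every $\eta\in(0,1)$, the following holds with probability at least $1-\eta$. Every tree $\hat T$ whose likelihood is at least that of $T^*$ satisfies*
$$\mathrm{TV}(\hat T,T^*)\le C_n\binom n2\sqrt{\frac{c_Q\,n\log(nm)+2\log(1/\eta)}{K}}.$$

*(b) For the models and values of $n$ in Theorem 3(b), let $K\le n^{c\log q}/(2\sqrt q)$. There is a gap pattern of overlap $K$ on which every estimator of $P_{T^*}$, for some $T^*$, has total variation error at least $1/(6q)$ with probability at least $1/4$.*

*Proof.* (a) We use a standard bracketing argument (Wong and Shen 1995). Allowing zero lengths, it is enough to consider binary trees. There are at most $(2n)^n$ topologies, each with fewer than $2n$ edges.

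The entries of $e^{tQ}$ are Lipschitz functions of $e^{-t}$, since the nonzero eigenvalues of $-Q$ are at least 1. We can therefore divide the trees into $\exp(O_Q(n\log(nm)))$ classes, such that within a class the topology is fixed and every transition probability varies by at most $1/(4qnm^2)$.

Fix a class. For each pattern of column $j$, let $F_j$ be the supremum of its probability over the class. The total mass of $F_j$ is at most $(1+1/(4nm^2))^{2n}\le1+m^{-2}$. Let $P_j$ and $P_j^*$ be the column distributions under a member $T$ of the class and under $T^*$. By Cauchy–Schwarz,
$$\sum\sqrt{F_jP_j^*}\le\sum\sqrt{P_jP_j^*}+1/m.$$

Suppose that the class has a member $T$ with $\mathrm{TV}_{ab}(T,T^*)>\tau$ for some pair. The sum on the right is always at most 1, and it is at most $1-\tau^2/2$ for at least $K$ columns. Apply Markov's inequality to $\prod_j\sqrt{F_j/P_j^*}$. The probability that any member of the class reaches the likelihood of $T^*$ is then at most $e^{1-K\tau^2/2}$.

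Take $\tau$ to be the square root in the statement, with $c_Q$ large enough. A union bound shows that, with probability at least $1-\eta$, every $\hat T$ has $\mathrm{TV}_{ab}(\hat T,T^*)\le\tau$ for all pairs. The definition of $C_n$ finishes the proof.

(b) Give each pair $K$ columns in which only that pair is observed. Under the two trees of Theorem 3(b), the distributions of the whole alignment are at distance at most $K\sum_{a<b}\mathrm{TV}_{ab}\le1/2$. No estimate is closer than $1/(6q)$ to both pattern distributions, so the two error probabilities sum to at least $1/2$. ■

For a fixed model from Theorem 2 and a fixed accuracy, overlap of order $n^5\log(nm)$ therefore suffices on every tree. By part (b), no single power of $n$ suffices for all reversible models.

## A Proof of the Comparison between Arbitrary Trees

We now prove Lemma 1. The idea is to find a third tree whose distances exceed those of both given trees, but only slightly, and to fold it onto each of them. Progress is measured by
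$$\Phi(T)=\sum_{a<b}e^{-d_T(a,b)}.$$

**Lemma 5.** *If $d_U(a,b)\ge d_T(a,b)$ for all taxa $a,b$, then* $\mathrm{TV}(U,T)\le\mu B_n^2\,(\Phi(T)-\Phi(U))$.

*Proof.* We check the inequality along two kinds of continuous move, and then show that these moves transform $U$ into $T$.

*Shortening an edge.* Cut the edge at a point, obtaining two rooted trees with conditional distributions $f^1,f^2$. The pattern distribution is $\sum_i\pi_if_i^1\otimes f_i^2$. As the edge shortens at unit speed, the derivative of this distribution is
$$-\sum_i\pi_if_i^1\otimes(Qf^2)_i=\frac12\sum_{i\ne j}\pi_iQ_{ij}(f_j^1-f_i^1)\otimes(f_j^2-f_i^2).$$
Half of its $\ell_1$ norm is at most $\mu s_1s_2\le\mu B_n^2Z_1Z_2$. Meanwhile, $\Phi$ increases at rate $Z_1Z_2$.

*Folding two edges.* Take two edges of equal length at a vertex, and identify initial segments whose length grows at unit speed. The moving branch point is the root of three trees. The stem of the first grows, and the stems of the other two shrink. The derivative of $\sum_i\pi_if_i^1\otimes f_i^2\otimes f_i^3$ is
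$$\sum_i\pi_i\left[(Qf^1)_i\otimes f_i^2\otimes f_i^3-f_i^1\otimes(Qf^2)_i\otimes f_i^3-f_i^1\otimes f_i^2\otimes(Qf^3)_i\right].$$
Reversibility moves $Q$ from $f^1$ to $f^2\otimes f^3$ in the first term, so the derivative equals
$$\sum_{i\ne j}\pi_iQ_{ij}\,f_i^1\otimes(f_j^2-f_i^2)\otimes(f_j^3-f_i^3).$$
Half of its $\ell_1$ norm is at most $2\mu s_2s_3\le2\mu B_n^2Z_2Z_3$. Only distances between the second and third trees change, so $\Phi$ increases at rate $2Z_2Z_3$. In both moves, a part without taxa has $s=Z=0$.

*Reaching $T$.* We first extend the identity map on taxa to a map $\phi$ from the vertices of $U$ to points of $T$ that increases no distance, as in Aronszajn and Panitchpakdi (1956). To place a new vertex $v$, consider the balls in $T$ of radius $d_U(v,v')$ about $\phi(v')$, for all vertices $v'$ already placed. They meet pairwise by the triangle inequality. Finitely many pairwise intersecting subtrees have a common point, which we take as $\phi(v)$.

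Shorten each edge $vv'$ to length $d_T(\phi(v),\phi(v'))$, and contract edges of length zero. After subdividing both trees, $\phi$ maps each edge isometrically onto an edge. Now proceed as in Stallings (1983): whenever two edges at a vertex have the same image, fold them together. Each fold removes an edge, so the process stops. At that point $\phi$ preserves nonbacktracking paths and hence distances, so the pattern distribution is $P_T$. Integrating along the moves proves the lemma. ■

The next lemma is purely geometric. Its proof cuts $T$ into random cells, in the spirit of the clustering of Miller et al. (2013). Within each cell it uses the familiar reduction from rooted tree metrics to ultrametrics (see Agarwala et al. 1999).

**Lemma 6.** *Let $T$ have positive edge lengths and exactly one taxon at each leaf, with none elsewhere. For any tree $T'$ on $N$, there is a tree $U$ with $d_U\ge\max(d_T,d_{T'})$ on all pairs of taxa and*
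$$\Phi(T)-\Phi(U)\le24\sum_{a<b}|\rho_{ab}-\rho'_{ab}|.$$

*Proof.* Write $d=d_T$, $d'=d_{T'}$ and $\theta(x,y)=e^{-d(x,y)}$. Root $T$ at a point $o$ inside an edge. For a point $x$ inside an edge of the rooted tree, put
$$u(x)=\sum_{a\text{ below }x}\theta(x,a),\qquad w(x)=\sum_{a\text{ not below }x}\theta(x,a),\qquad z(x)=u(x)+w(x).$$
At a leaf we use the limiting values. The function $z$ extends continuously to all of $T$.

*Step 1: random cells.* Label the points of $T$ by taxa, moving down from the root, according to these rules.

- The root has label $a$ with probability $\theta(o,a)/z(o)$.
- If the current label is a taxon below $x$, it does not change. Otherwise it jumps to each taxon $b$ below $x$ at rate $4\theta(x,b)/z(x)$.
- At a vertex, the label passes to all child edges, which continue independently.
- If leaf $b$ is reached with another label, the label jumps to $b$ there.

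Call the jump points *cuts*. Given a cut at $x$ and the history above it, the new label is $b$ with probability $\theta(x,b)/u(x)$, for each $b$ below $x$.

Each label $b$ is adopted exactly once, and is then kept along the path down to $b$. The cuts therefore divide $T$ into subtrees $W_b$, the *cells*, with $b\in W_b$. A cell may be a single leaf. A cut between $W_a$ and $W_b$ lies on the path from $a$ to $b$.

*Step 2: the distribution of labels.* Put
$$A_a(x)=\Pr[x\text{ has label }a]\;\frac{z(x)}{\theta(x,a)},$$
evaluated at a leaf before the final jump. This is continuous along downward paths, and $A_a(o)=1$. Let a dot denote the downward derivative within an edge, so that $\dot z=u-w$.

If $b$ is below $x$, then
$$\dot A_b=4\Pr[\text{the label is not below }x]-2(w/z)A_b.$$
All taxa below $x$ have obeyed this same equation from the root onward, so they share a value $A$. The probability in the equation is $1-Au/z$. Thus
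$$\dot A=4-A(4u+2w)/z\le4-2A,$$
which implies $A\le2$.

If $a$ is not below $x$, its label is lost at rate $4u/z$ and is never gained. Hence
$$\dot A_a=\Big(-\frac{4u}z+\frac{u-w}z+1\Big)A_a=-\frac{2u}{z}A_a.\tag{5}$$

For distinct taxa $a,b$, let $v$ be their most recent common ancestor. If the path from $v$ to $b$ has a cut $x$ with $W_a$ immediately above it, put $M_{ab}=w(x)/\theta(x,a)$. There is at most one such cut. If there is none, put $M_{ab}=0$. Using $w\le z$ and (5),
$$\mathbb E M_{ab}=\int_v^b\frac{4uw}{z^2}A_a\,dx+\frac{w(b)}{z(b)}A_a(b)\le2\big(A_a(v)-A_a(b)\big)+A_a(b)\le4.\tag{6}$$

*Step 3: the weight carried by cuts.* For a cut $x$, let $\omega_x$ be the sum of $\rho$ over pairs of taxa whose path crosses $x$. For distinct cuts $x,y$ of one cell, let $\omega_{xy}$ be the sum over pairs whose path crosses both.

Put $X_{ab}=\omega_x/\rho_{ab}$ if $W_a$ and $W_b$ meet at a cut $x$. Put $Y_{bc}=\omega_{xy}/\rho_{bc}$ if $W_b$ and $W_c$ meet a common third cell at cuts $x$ and $y$. Otherwise these variables are zero. We claim that
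$$\mathbb E X_{ab}\le8,\qquad\mathbb E Y_{bc}\le9.\tag{7}$$

If $W_a$ is above $x$ and $W_b$ is below it, then
$$X_{ab}=\frac{w(x)}{\theta(x,a)}\cdot\frac{u(x)}{\theta(x,b)}.$$
The second factor is the reciprocal of the conditional probability that the new label at $x$ is $b$. This case therefore contributes $\mathbb E M_{ab}\le4$ to the expectation. The opposite orientation also contributes at most 4.

For $Y_{bc}$, first suppose that $W_b$ is above the middle cell and $W_c$ is below it. Then
$$Y_{bc}=\frac{w(x)}{\theta(x,b)}\cdot\frac{u(y)}{\theta(y,c)}.$$
The first factor is $M_{bc}$, and $y$ is the next cut after $x$ on the way to $c$. Averaging over the new label at $y$ cancels the second factor. This case contributes at most 4, as does the opposite orientation.

Finally, suppose that both cells are below the middle cell. Then
$$Y_{bc}=\frac{u(x)}{\theta(x,b)}\cdot\frac{u(y)}{\theta(y,c)},$$
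and $x,y$ are the first cuts on the paths from the most recent common ancestor of $b,c$ to these taxa. Given the positions of those first cuts, their new labels are independent. This case contributes at most 1, which proves (7).

*Step 4: constructing $U$.* For a cut $x$ between $W_a$ and $W_b$, put $r_a(x)=d(a,x)/d(a,b)$, so that $r_a(x)+r_b(x)=1$. Let $x'$ be the point of $T'$ that divides the path from $a$ to $b$ in the same ratio.

For cuts $x,y$ of $W_a$, let $g(x,y)$ be the length shared by the paths from $a$ to $x$ and to $y$ in $T$. Define $g'(x,y)$ in the same way using $a,x',y'$ in $T'$.

Build a tree $U_a$ rooted at $a$, with one arm of length $\max\{d(a,x),d'(a,x')\}$ for each cut $x$ of $W_a$. Identify the arms for $x$ and $y$ along an initial segment of length $\min\{g(x,y),g'(x,y)\}$. These identifications are consistent, because the inequality
$$g(x_1,x_3)\ge\min\{g(x_1,x_2),g(x_2,x_3)\}$$
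holds for $g$ and $g'$, and hence for their minimum. All distances among $a$ and the arm tips are at least the corresponding distances in $T$ and in $T'$.

Form $U$ by identifying the two arm tips belonging to each cut. The path between two taxa passes through the same sequence of cells in $U$ as in $T$. Adding the distances within these cells gives $d_U\ge d$. The triangle inequality in $T'$ gives $d_U\ge d'$.

*Step 5: the excess length.* Put $\delta_{ab}=d'(a,b)-d(a,b)$, and write $t^\pm=\max(\pm t,0)$. Let $x,y$ be distinct cuts of $W_a$, leading to $W_b$ and $W_c$. The distance from $a$ to $x$ increases by $r_a(x)\delta_{ab}^+$ in $U_a$. The distance from $x$ to $y$ increases by
$$r_a(x)\delta_{ab}^++r_a(y)\delta_{ac}^++2(g-g')^+,$$
where
$$g=\tfrac12\big(d(a,b)+d(a,c)-d(b,c)\big)\le\min\{d(a,x),d(a,y)\},$$
$$g'=\min\left\{\tfrac12\big(d'(a,b)+d'(a,c)-d'(b,c)\big),\ d'(a,x'),\ d'(a,y')\right\}.$$
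Considering each term of the last minimum, and using $2r\le1+r$ for $r\le1$, we obtain
$$2(g-g')^+\le\delta_{bc}^++(1+r_a(x))\delta_{ab}^-+(1+r_a(y))\delta_{ac}^-.$$

Now sum along the path between two taxa. Its excess length in $U$ is at most the sum of two kinds of term. Each cut crossed, between $W_a$ and $W_b$, contributes $\delta_{ab}^++3\delta_{ab}^-$. Each three consecutive cells $W_b,W_a,W_c$ contribute $\delta_{bc}^+$.

The function $1-e^{-t}$ is increasing and subadditive for $t\ge0$. Also,
$$1-e^{-\delta_{ab}^+}=\frac{(\rho_{ab}-\rho'_{ab})^+}{\rho_{ab}},\qquad1-e^{-\delta_{ab}^-}\le\frac{(\rho_{ab}-\rho'_{ab})^-}{\rho_{ab}}.$$
Apply this function to the excess length of each path, multiply by the value of $\rho$ for that path, and sum over pairs of taxa. This gives
$$\Phi(T)-\Phi(U)\le\sum_{a<b}\left[(X_{ab}+Y_{ab})(\rho_{ab}-\rho'_{ab})^++3X_{ab}(\rho_{ab}-\rho'_{ab})^-\right].$$
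By (7), the right side has expectation at most $24\sum_{a<b}|\rho_{ab}-\rho'_{ab}|$. Some outcome of the labeling therefore gives the required tree. ■

*Proof of Lemma 1.* We may delete branches without taxa and attach each taxon by a pendant edge of length zero. Both sides of the inequality are continuous in the edge lengths, so we may assume that $T$ satisfies the hypotheses of Lemma 6.

Take the resulting tree $U$, and put $\Delta=\sum_{a<b}|\rho_{ab}-\rho'_{ab}|$. Then $\Phi(T)-\Phi(U)\le24\Delta$, and consequently $\Phi(T')-\Phi(U)\le25\Delta$. Two applications of Lemma 5 give
$$\mathrm{TV}(T,T')\le\mathrm{TV}(T,U)+\mathrm{TV}(U,T')\le49\mu B_n^2\Delta.\qquad\blacksquare$$

*Proof of Theorem 1.* The upper bound follows from Lemma 1 and (1). For the lower bound, apply Lemma 4 to any rooted tree $R$ with at most $\lfloor n/2\rfloor$ taxa. It gives $C_n\ge p^{3/2}s(R)^2/Z(R)^2$, and we take the supremum over $R$. ■

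## Conclusions

We have measured how much a pairwise comparison of two phylogenies can miss. Under Jukes–Cantor, the model studied by Truszkowski and Goldman (2016), the sum of the pairwise total variation distances bounds the full distance up to an absolute constant. This remains true for all equal-input models and, with a model-dependent constant, for reversible models with no frequency below 0.15. For other reversible models the loss is at most polynomial in the number of taxa, but the exponent can be arbitrarily large. This is an obstacle for every method that has only pairwise overlap to work with.

Our results concern pattern distributions under a fixed rate matrix. They do not guarantee recovery of the topology, and they do not cover rate variation across sites. The constant in Theorem 2(b) is very large, and we have not tried to optimize it or the power of $n$ in Theorem 4(a).

We have not determined whether every reversible model on four letters is subadditive. By Theorem 1, this is equivalent to asking whether $s(R)\le B\,Z(R)$ holds for all rooted trees, with $B$ depending only on the model. The same criterion applies to the empirical models used for proteins.
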